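# A short proof of the curse of dimensionality on persistence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence diagrams tolerate small perturbations, but noise spread over many coordinates is not small. Hiraoka, Imoto, Kanazawa and Liu quantified the resulting failure for a fixed sample in growing dimension, and showed that normalized principal component analysis keeps the error bounded. We give short elementary proofs of their three main results. The first two follow from estimating when each simplex enters the filtration, and the third follows from the normalization itself. We use no stability theorem, matrix perturbation or random matrix theory. The argument also gives the leading constant for the Čech filtration and identifies the moment condition needed for the Rips filtration.

## 1 Introduction

### 1.1 Background

Let $Y=(y_1,\dots,y_n)$ be a point cloud in a Euclidean space. A $k$-simplex is a subset $\sigma\subseteq[n]=\{1,\dots,n\}$ with $k+1$ elements. Its *entrance time* is

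$$
r_Y(\sigma)=\tfrac12\max_{i,j\in\sigma}\|y_i-y_j\|\quad\text{(Rips)},\qquad
r_Y(\sigma)=\min_{c}\max_{i\in\sigma}\|y_i-c\|\quad\text{(Čech)}.
$$

The corresponding filtration is $\mathcal K_t=\{\sigma: r_Y(\sigma)\le t\}$. In both cases a vertex enters at time $0$ and an edge enters at half its length.

Reduced homology in degree $N$, over a field, gives the persistence diagram $\mathrm D_N(Y)$. This is a finite multiset of pairs $\omega=(b_\omega,d_\omega)$ with $0\le b_\omega<d_\omega<\infty$. Write $\operatorname{pers}(\omega)=d_\omega-b_\omega$. Let $L_N(Y)$ be the largest persistence in $\mathrm D_N(Y)$, or $0$ if the diagram is empty. Throughout, $0\le N\le n-2$.

Adding the diagonal with infinite multiplicity gives $\bar{\mathrm D}_N(Y)$. The bottleneck distance $d_B$ between two such multisets is the infimum, over bijections, of the largest displacement in $\|\cdot\|_\infty$. The Hausdorff distance $d_H$ is taken in the same norm between diagrams *without* the diagonal. It is infinite when exactly one of them is empty.

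### 1.2 Motivation

In high-dimension low-sample-size data, such as single-cell sequencing data, many coordinates may carry only noise. Hiraoka, Imoto, Kanazawa and Liu [7] proved that the observed diagram then fails to approximate the true one. They named this the *curse of dimensionality on persistence diagrams*.

Their proof compares the observed cloud with a regular simplex through the stability theorems of [2]. For the Čech filtration, it aligns the two clouds by orthogonalization along almost surely convergent subsequences. Their analysis of normalized principal component analysis (PCA) uses the Davis–Kahan theorem, an eigengap estimate for Wishart matrices, and Weingarten calculus. Our purpose is to reach the same conclusions directly from the definitions.

### 1.3 Related work

The concentration of high-dimensional samples near a regular simplex goes back to Hall, Marron and Neeman [6], and our probabilistic step is the usual computation behind it. Damrich, Berens and Kobak [3, Appendix B] treat the Rips filtration with Gaussian noise, and use the concentration of distances to control birth and death times. Consistency results for a different data model appear in [8].

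We keep two ideas from [7]: comparing $d_B$ with the maximum persistence, and bounding $d_H$ through the fact that Rips birth and death times are half-lengths of edges. Our main change is to locate simplices of *every* dimension in the Čech filtration, which makes the comparison with a second point cloud unnecessary.

Two further devices are classical. Averaging over vertices to estimate an enclosing radius is familiar from proofs of Jung's theorem. Pushing cycles toward a base vertex is familiar from Rips's contractibility lemma.

### 1.4 Settings

We use the model of [7]. Fix $n>3$, $1\le s<n$, and points $x_1,\dots,x_n\in\mathbb R^s$. For $d>n$, padding with zeros gives the *original* cloud $P\subseteq\mathbb R^d$. Its diameter $R$ does not depend on $d$.

The coordinates of the noise vectors $e_1,\dots,e_n\in\mathbb R^d$ are independent copies of a fixed absolutely continuous variable $\xi$ with mean $0$ and variance $\nu\in(0,\infty)$. The *observed* cloud $P'$ consists of the points $x_i'=x_i+e_i$. Each of them almost surely avoids the affine hull of the others, so we may assume that they are affinely independent. The *compressed* cloud $\hat P\subseteq\mathbb R^s$ consists of their first $s$ normalized principal component scores (Section 4).

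All limits are taken as $d\to\infty$. We write $X_d=o_{\mathbb P}(a_d)$ if $X_d/a_d\to0$ in probability. We write $X_d=O_{\mathbb P}(a_d)$ if $\lim_{C\to\infty}\limsup_d\mathbb P(|X_d|>Ca_d)=0$.

### 1.5 Our contributions

Put $\beta_N=d_B(\bar{\mathrm D}_N(P),\bar{\mathrm D}_N(P'))$. The following statements are lettered as in [7].

**Main Result A.** *For the Rips filtration, the following hold.*

1. *If $N>0$, then $\beta_N=O_{\mathbb P}(1)$.*
2. *We have $\beta_0=\sqrt{2\nu d}/4+o_{\mathbb P}(\sqrt d)$. The error is $O_{\mathbb P}(1)$ if and only if $\mathbb E\xi^4<\infty$.*
3. *If $\mathrm D_N(P)\ne\emptyset$, then $\beta_N\ge L_N(P)/2>0$ with probability tending to one, and $d_H(\mathrm D_N(P),\mathrm D_N(P'))\to\infty$ in probability.*

A finite fourth moment is not among the stated hypotheses of [7]. It is used there in the proof of Theorem 2.20, where Chebyshev's inequality is applied to a sum of squares. Part 2 shows that the degree-zero estimate of [7] is false without it. We prove every other assertion of its Main Results with finite variance alone.

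**Main Result B.** *For the Čech filtration,*

$$
\beta_N=\frac{\sqrt{\nu d}}2\left(\sqrt{\frac{N+1}{N+2}}-\sqrt{\frac N{N+1}}\right)+o_{\mathbb P}(\sqrt d).
$$

*In particular, $\beta_N=O_{\mathbb P}(\sqrt d)$ and $\beta_N\to\infty$ in probability. If $\mathbb E\xi^4<\infty$, the error is $O_{\mathbb P}(1)$.*

The statement in [7] is that $\beta_N$ is $O_{\mathbb P}(\sqrt d)$ but not $O_{\mathbb P}(1)$.

**Main Result C.** *Let $M=\max\{R,\sqrt{s(n-1)}\}$. For either filtration and every $d>n$, almost surely*

$$
d_B(\bar{\mathrm D}_N(P),\bar{\mathrm D}_N(\hat P))\le M/2 .
$$

*Whenever both diagrams are non-empty, $d_H(\mathrm D_N(P),\mathrm D_N(\hat P))\le M$.*

The statement in [7] gives $O_{\mathbb P}(1)$ bounds for the Rips filtration and standard Gaussian noise.

### 1.6 Organization

Section 2 records elementary properties of diagrams. Section 3 proves Main Results A and B, and Section 4 proves Main Result C. Section 5 compares the argument with that of [7]. Appendix A proves the "only if" in Main Result A, which is not used elsewhere.

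## 2 Preliminaries

### 2.1 Birth and death times

For $t\le u$, the number of pairs in $\mathrm D_N(Y)$ with $b_\omega\le t$ and $d_\omega>u$ is the rank of $\tilde H_N(\mathcal K_t)\to\tilde H_N(\mathcal K_u)$. This is the defining property of the diagram [4, Chapter VII]. The rank depends only on the $N$-simplices of $\mathcal K_t$ and the $(N+1)$-simplices of $\mathcal K_u$. Two standard facts follow.

- **(F1)** Each birth time in $\mathrm D_N(Y)$ is the entrance time of an $N$-simplex. Each death time is the entrance time of an $(N+1)$-simplex.
- **(F2)** For $\delta\ge0$, we have $L_N(Y)\le\delta$ if and only if, for every $t$, every reduced $N$-cycle of $\mathcal K_t$ is a boundary in $\mathcal K_{t+\delta}$.

### 2.2 Bottleneck distance between distant diagrams

**Lemma 2.1.** *For any two point clouds,*

$$
d_B(\bar{\mathrm D}_N(Y),\bar{\mathrm D}_N(Y'))\le\tfrac12\max\{L_N(Y),L_N(Y')\}.
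$$

*Equality holds if $d_{\omega'}\ge2d_\omega$ for all $\omega\in\mathrm D_N(Y)$ and $\omega'\in\mathrm D_N(Y')$.*

*Proof.* A pair $\omega$ is at distance $\operatorname{pers}(\omega)/2$ from the diagonal, so matching all pairs to the diagonal gives the inequality. Under the extra hypothesis,

$$
\|\omega-\omega'\|_\infty\ge d_{\omega'}-d_\omega\ge\tfrac12d_{\omega'}\ge\tfrac12\max\{\operatorname{pers}(\omega),\operatorname{pers}(\omega')\}.
$$

Hence every bijection displaces every pair by at least half its persistence. ∎

## 3 Existence of the curse of dimensionality

### 3.1 Asymptotics of the observed diagram

#### 3.1.1 Entrance times in the observed point cloud

Define

$$
\rho_k=\sqrt{\frac{\nu dk}{k+1}},\qquad \Delta=\max_{\sigma}\,\bigl|r_{P'}(\sigma)-\rho_{\dim\sigma}\bigr|,
$$

where $r_{P'}$ is the Čech entrance time. The two filtrations agree on edges, so in both of them every edge enters within $\Delta$ of $\rho_1=\sqrt{2\nu d}/2$.

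**Proposition 3.1.** *We have $\Delta=o_{\mathbb P}(\sqrt d)$. If $\mathbb E\xi^4<\infty$, then $\Delta=O_{\mathbb P}(1)$.*

*Proof.* The number of simplices is fixed and vertices contribute $0$. It therefore suffices to treat one $k$-simplex $\sigma$ with $k\ge1$. Let $m$ be the mean of the points $x_i'$, $i\in\sigma$.

For any center $c$, the numbers $\langle x_i'-m,\,m-c\rangle$, $i\in\sigma$, sum to zero. One of them is thus non-negative, and for that index $\|x_i'-c\|\ge\|x_i'-m\|$. This gives the first inequality below, and the choice $c=m$ gives the second:

$$
\min_{i\in\sigma}\|x_i'-m\|\le r_{P'}(\sigma)\le\max_{i\in\sigma}\|x_i'-m\|.\tag{1}
$$

For $i\in\sigma$, the vector $x_i'-m$ is within distance $R$ of $z=e_i-\frac1{k+1}\sum_{j\in\sigma}e_j$. The coordinates $z_1,\dots,z_d$ of $z$ are i.i.d., with $\mathbb Ez_l^2=\nu k/(k+1)=\rho_k^2/d$. Therefore

$$
\bigl|\|x_i'-m\|-\rho_k\bigr|\le R+\frac{\bigl|\|z\|^2-\rho_k^2\bigr|}{\rho_k}
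=R+\frac1{\rho_k}\Bigl|\sum_{l=1}^d(z_l^2-\mathbb Ez_l^2)\Bigr|.
$$

The sum is $o_{\mathbb P}(d)$ by the law of large numbers. If $\mathbb E\xi^4<\infty$, it is $O_{\mathbb P}(\sqrt d)$ by Chebyshev's inequality. Since $\rho_k$ is a positive multiple of $\sqrt d$, both claims follow from (1). ∎

#### 3.1.2 Rips filtration case

**Theorem 3.2.** *For the Rips filtration, $|L_0(P')-\rho_1|\le\Delta$, and $L_N(P')=O_{\mathbb P}(1)$ for $N>0$.*

*Proof.* The diagram $\mathrm D_0(P')$ is non-empty because the points are distinct. By (F1), $L_0(P')$ is the entrance time of an edge, which proves the first claim.

For $N>0$, all birth and death times are entrance times of edges, so $L_N(P')\le2\Delta$. This finishes the proof when $\mathbb E\xi^4<\infty$.

To cover all noise of finite variance, put

$$
\gamma=\max_{i\ne j}|\langle x_i',x_j'\rangle|,\qquad \mu=\min_{i\ne j}\|x_i'-x_j'\|,
$$

and choose $v$ with $\|x_v'\|$ minimal. If $\{i,j\}$ is an edge of $\mathcal K_t$ and $i\ne v$, then $\mu\le 2t$ and

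$$
\begin{aligned}
\|x_i'-x_v'\|^2&\le\|x_i'\|^2+\|x_j'\|^2+2\gamma\le\|x_i'-x_j'\|^2+4\gamma\\
&\le4(t^2+\gamma)\le4(t+\gamma/\mu)^2 .
\end{aligned}
$$

Thus $\sigma\cup\{v\}\in\mathcal K_{t+\gamma/\mu}$ for every $N$-simplex $\sigma$ of $\mathcal K_t$. These simplices generate a cone with apex $v$, in which every $N$-cycle of $\mathcal K_t$ bounds. By (F2), $L_N(P')\le\gamma/\mu$.

Apart from its first $s$ terms, whose law is fixed, $\langle x_i',x_j'\rangle$ is a sum of independent centered variables of variance $\nu^2$. Chebyshev's inequality gives $\gamma=O_{\mathbb P}(\sqrt d)$. Also, $\mu\ge2(\rho_1-\Delta)\ge\rho_1$ with probability tending to one. Hence $\gamma/\mu=O_{\mathbb P}(1)$. ∎

#### 3.1.3 Čech filtration case

**Theorem 3.3.** *For the Čech filtration, $|L_N(P')-(\rho_{N+1}-\rho_N)|\le2\Delta$.*

*Proof.* By (F1), births occur no earlier than $\rho_N-\Delta$ and deaths no later than $\rho_{N+1}+\Delta$. This gives the upper bound on $L_N(P')$.

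Since $N+2\le n$, there is an $(N+1)$-simplex on $[n]$. Its boundary is a non-zero reduced $N$-cycle of $\mathcal K_{\rho_N+\Delta}$. By (F2), this cycle bounds at time $\rho_N+\Delta+L_N(P')$, so some $(N+1)$-simplex has entered by then. Therefore $\rho_N+\Delta+L_N(P')\ge\rho_{N+1}-\Delta$. ∎

### 3.2 Inconsistency of the observed diagram

*Proof of Main Results A and B.* Consider either filtration. All entrance times of $P$ are at most $R$, and every simplex of $P'$ of positive dimension contains an edge. So (F1) gives

$$
d_\omega\le R\quad\text{for }\omega\in\mathrm D_N(P),\qquad
d_{\omega'}\ge\rho_1-\Delta\quad\text{for }\omega'\in\mathrm D_N(P').\tag{2}
$$

By Proposition 3.1, $\rho_1-\Delta\to\infty$ in probability. With probability tending to one it exceeds $2R$, and then Lemma 2.1 yields

$$
\beta_N=\tfrac12\max\{L_N(P),L_N(P')\}.\tag{3}
$$

As $L_N(P)\le R$, we obtain $\beta_N=\frac12L_N(P')+O_{\mathbb P}(1)$. Substituting Theorem 3.2 and the bounds on $\Delta$ gives the estimates in parts 1 and 2 of Main Result A. Substituting Theorem 3.3 gives Main Result B.

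Finally, suppose that $\mathrm D_N(P)\ne\emptyset$. The lower bound on $\beta_N$ in part 3 is contained in (3). By (2),

$$
d_H(\mathrm D_N(P),\mathrm D_N(P'))\ge\rho_1-\Delta-R,
$$

which also holds if $\mathrm D_N(P')$ is empty. The right side tends to infinity in probability. The converse in part 2 is Proposition A.1. ∎

### 3.3 Classification

These results give the classification of [7, Section 3.3]. The Čech diagrams in all degrees, and the Rips diagram in degree zero, show *strong bottleneck inconsistency*: $\beta_N$ is unbounded in probability. For the Rips filtration with $N>0$ and $\mathrm D_N(P)\neq\emptyset$, we get *bottleneck inconsistency of sub-class III*: $\beta_N$ is bounded in probability without tending to zero, while $d_H$ is unbounded.

## 4 Mitigation by normalized principal component analysis

Let $\bar x'$ be the mean of $P'$, and let

$$
S=\frac1{n-1}\sum_{i=1}^n(x_i'-\bar x')(x_i'-\bar x')^T .
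$$

By affine independence, $S$ has rank $n-1\ge s$. Let $\lambda_1\ge\dots\ge\lambda_s>0$ be its largest eigenvalues, with orthonormal eigenvectors $h_1,\dots,h_s$. The $i$-th point $\hat x_i$ of $\hat P$ has coordinates

$$
\hat x_{ki}=\lambda_k^{-1/2}\langle h_k,\,x_i'-\bar x'\rangle,\qquad k\in[s].
$$

*Proof of Main Result C.* For each $k\in[s]$,

$$
\sum_{i=1}^n\hat x_{ki}^2=\frac{n-1}{\lambda_k}\,h_k^TSh_k=n-1 .
$$

So $\hat P$ lies in the ball of radius $\sqrt{s(n-1)}$ about the origin, and this radius bounds all its entrance times in both filtrations. By (F1), both $\mathrm D_N(P)$ and $\mathrm D_N(\hat P)$ lie in $[0,M]^2$. Lemma 2.1 gives the bottleneck bound. Two non-empty subsets of $[0,M]^2$ are at Hausdorff distance at most $M$. ∎

**Remark 4.1.** The divergence of Wishart eigengaps [7, Theorem 4.11] is not needed above, but it also has a short classical proof (compare [1]). Let $W=\sum_{l=1}^d g_lg_l^T$, with independent standard Gaussian vectors $g_l$ of fixed dimension at least $2$. By the central limit theorem, $(W-dI)/\sqrt d$ converges in law to a matrix $G$ with a density on the symmetric matrices. The discriminant of the characteristic polynomial is a non-zero polynomial in the entries, so $G$ has simple spectrum almost surely. Ordered eigenvalues are continuous. Hence the smallest eigengap of $W$, divided by $\sqrt d$, converges in law to an almost surely positive variable.

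## 5 Discussion

The table summarizes which steps have been replaced.

| Result | Route in [7] | Route here |
|---|---|---|
| A | Gromov–Hausdorff stability and separate arguments by contradiction | Edge lengths and formula (3), plus a cone if $\mathbb E\xi^4=\infty$ |
| B | Hausdorff stability, orthogonal alignment and subsequences | The barycenter bounds (1) and formula (3) |
| C | Davis–Kahan, Wishart eigengaps and Weingarten calculus | The identity $\sum_i\hat x_{ki}^2=n-1$ |

We close with two comments on scope.

1. The proof of Main Result C uses no relation between $P'$ and $P$. Boundedness after normalized PCA therefore does not by itself indicate that any topology has been recovered. This agrees with the intermediate result [7, Theorem 4.15], that the compressed diagram approaches the diagram of compressed pure noise. We neither use nor reprove that result.
2. As in [7], the sample size is fixed. The inequality of Theorem 3.3 is deterministic, so it remains available when $n$ grows with $d$. That regime would require a quantitative bound on $\Delta$.

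## Appendix A. Necessity of the fourth moment in degree zero

The following applies, for example, to Student's $t$ noise with three degrees of freedom. The anti-concentration step is classical (see [5]), and we include its proof.

**Proposition A.1.** *If $\mathbb E\xi^4=\infty$, then $|\beta_0-\sqrt{2\nu d}/4|\to\infty$ in probability.*

*Proof.* Fix $i\ne j$. For $s<l\le d$, let $Z_l$ be the square of the $l$-th coordinate of $e_i-e_j$. These variables are i.i.d. with mean $2\nu$. Their second moment is infinite, since otherwise Fubini's theorem would give $\mathbb E(\xi-a)^4<\infty$ for some $a$. Hence $\tau_K^2=\operatorname{Var}(Z_l\mid Z_l\le K)$ tends to infinity with $K$.

Take $K$ large enough that $\tau_K>0$ and $\mathbb P(Z_l\le K)>1/2$. The set $J=\{l:s<l\le d,\ Z_l\le K\}$ has at least $d/2$ elements with probability tending to one. Condition on $J$, on the $Z_l$ with $l\notin J$, and on the first $s$ coordinates of the noise. Then $\|x_i'-x_j'\|^2$ is a constant plus a sum of $|J|$ i.i.d. variables with a fixed law of variance $\tau_K^2$.

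Convergence in the central limit theorem is uniform over intervals, and the standard normal density is at most $1/\sqrt{2\pi}$. So for every $C>0$,

$$
\limsup_{d\to\infty}\mathbb P\Bigl(\bigl|\|x_i'-x_j'\|^2-2\nu d\bigr|\le C\sqrt d\Bigr)\le\frac{2C}{\sqrt\pi\,\tau_K}.
$$

Letting $K\to\infty$ shows that the left side is zero.

Let $r=\frac12\|x_i'-x_j'\|$. A bound $|r-\rho_1|\le C$ implies $|4r^2-2\nu d|\le4C(2\rho_1+C)=O(\sqrt d)$. Therefore $|r-\rho_1|\to\infty$ in probability. This holds for each of the finitely many edges, and $L_0(P')$ is the entrance time of one of them. The claim follows from $\beta_0=\frac12L_0(P')+O_{\mathbb P}(1)$. ∎
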